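# Crowdsourcing Feature Discovery with Noisy Labels: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much label noise adaptive feature discovery can tolerate. Zou, Chaudhuri and Kalai showed that linearly many "two-out-of-three" comparisons discover all features, whether hierarchical or independent, provided that each discovered feature is labeled without error. Suppose instead that each label is wrong with probability $\eta$. For binary hierarchies on $N$ examples, the optimal number of comparisons is $\Theta(N)$ below $\eta^*=0.2227\ldots$, $\Theta(N\sqrt{\log N})$ at $\eta^*$, and $\Theta(N\log N)$ above it. Our upper and lower bounds match up to an absolute constant for every $N$ and $\eta$, including the critical window. For independent features, any constant noise rate forces every adaptive algorithm to use exponentially many comparisons.

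## 1 Introduction

A crowd can supply the vocabulary for describing a data set as well as the descriptions. In the framework of Zou, Chaudhuri and Kalai [13], a worker sees three examples and names a feature that exactly two of them have. Other workers then label that feature on the whole data set. Naming is treated as the expensive step and labeling as free. Their Adaptive Triple algorithm uses the labels to avoid every triple that a known feature would answer. It finds all $M$ features of a proper binary hierarchy in $M$ queries, and $M$ independent unbiased features in $O(M)$ expected queries.

Both guarantees assume exact labels. However, the worker who proposes *bearded* knows what was meant, while those who label a hundred faces for beards will sometimes misclick or disagree. The experiments in [13] take a majority of five labelers to reduce such errors. Any remaining error rate eventually stops the algorithm, because every new feature has a constant chance of appearing to answer any given triple. After $O(\log N)$ features on $N$ examples, no triple is left to ask (Proposition 3.1).

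Can a better algorithm extend the linear guarantees to noisy labels? For hierarchies, it can do so exactly up to a critical noise rate. Let each label be wrong independently with probability $\eta$, and put

$$\kappa=(1-2\eta)\log_2\frac{1-\eta}{\eta}.$$

This decreases in $\eta$ and equals $1$ at $\eta^*=0.2227\ldots$. Theorem 4.1 gives the following optimal costs.

| Noise rate | Expected number of queries |
|---|---|
| $\eta<\eta^*$ | $\Theta\big(N+N\min\{1/(\kappa-1),\sqrt{\log N}\}\big)$ |
| $\eta=\eta^*$ | $\Theta\big(N\sqrt{\log N}\big)$ |
| $\eta>\eta^*$ | $\Theta\big(N\sqrt{\log N}+(1-\kappa)N\log N\big)$ |

The implied constants are absolute. The algorithm works for every tree shape, and it always outputs every feature together with its *true* value on every example. The lower bound holds even if only the feature names are required.

To see where the threshold comes from, consider locating an example in a balanced tree. Its $k$ most specific features supply about $\kappa k$ bits of evidence, and there are about $2^k$ rival positions at that scale. Two further arguments are needed to turn this into a theorem. An unbalanced tree can have far more than $2^k$ nodes below an example's $k$th ancestor, so we prove an entropy bound for all shapes (Lemma 4.4). Also, an answer is one of $M$ names and may carry many bits, so entropy alone does not give a tight lower bound. We instead charge queries for the mistakes of a predictor that guesses an example's path one turn at a time (Proposition 4.5).

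Independent features behave differently. Up to a factor $O(M)$, their optimal cost is $\exp(\Theta(\eta^2M))$, even with unlimited data (Lemmas 5.1 and 5.2). Thus noise separates two models that both have linear cost when labels are exact.

Section 2 reviews earlier work and Section 3 gives the model. Hierarchical and independent features are treated in Sections 4 and 5. Section 6 extends the threshold to repeated votes and asymmetric errors.

## 2 Related work

The closest work is [13], whose feature models and crowds we use. Its lower bounds on the number of queries concern non-adaptive algorithms, whereas ours hold for all adaptive algorithms.

Without labels, our problem resembles learning a tree from queries that identify the closest pair in a triple. Pearl and Tarsi [11] and Kannan, Lawler and Warnow [8] solve that problem with $O(N\log N)$ queries by inserting examples one at a time. Emamjomeh-Zadeh and Kempe [6] give the matching counting bound and also handle errors in the answers. Ignoring the labels and running such an algorithm gives the best guarantee for our problem that we know from earlier work. Our algorithm uses their insertion scheme and pivot queries. It adds likelihood weights and a random insertion order, which we handle by backwards analysis [12].

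Cheap noisy information has been combined with costly exact queries elsewhere. Mazumdar and Saha [10] study flat clustering aided by a noisy similarity matrix. Like ours, their lower bound isolates a single example. Bai and Coester [3] sort by random insertion using both unreliable and exact comparisons. Braverman et al. [4] use a persistently noisy triplet oracle to approximate hierarchical clustering objectives, which is a different goal.

The critical value of one bit is known from hidden paths in a *known, complete* binary tree. Arias-Castro, Candès, Helgason and Zeitouni [2] identify it as the detection threshold, and Lev, Peled and Peres [9] treat recovery. It is also the degeneracy threshold for the multiplicative cascades of Kahane and Peyrière [7]. At criticality these cascades decay like $k^{-1/2}$ in the depth $k$, by a theorem of Aïdékon and Shi [1], which suggests our $\sqrt{\log N}$ factor. Our contribution is to show that this transition governs the number of queries for an unknown tree of arbitrary shape, with matching bounds throughout the window. The proofs do not invoke these theorems. One step of Lemma 4.6 adapts the tightness argument of Dekking and Host [5].

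## 3 Preliminaries and Definitions

Let $X$ be a set of $N$ examples and $\mathcal F$ an unknown set of $M$ features $f:X\to\{0,1\}$. Feature names carry no information, so we may regard features as numbered in order of discovery. We write $\log$ for $\log_2$.

**Definition.** A feature *distinguishes* $(x,y,z)$ if $f(x)+f(y)+f(z)=2$. A **2/3 query** $Q(x,y,z)$ returns a distinguishing feature and says which two entries have it. It returns NONE if there is no such feature. Entries may repeat.

With exact labels, reporting the two entries is redundant, and the formal definition in [13] omits it. The workers in the experiments of [13] do declare the pair.

**Definition.** Once $f$ has been returned by a query, its **noisy labels** $Y(x,f)$ are available at no cost for all $x\in X$. Each differs from $f(x)$ independently with a known probability $\eta\in(0,1/2]$. Reading a label again gives the same value.

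A *crowd* is a rule for choosing among the distinguishing features. It may depend on $\mathcal F$ and on earlier queries and answers, but it does not see the label errors. The *cost* of an algorithm is its expected number of 2/3 queries, and it must continue until every feature has been returned.

Adaptive Triple considers a triple resolved once the labels of a discovered feature show exactly two ones on it. It stops when all triples are resolved.

**Proposition 3.1.** *With noisy labels, on any feature set, Adaptive Triple discovers at most $\lceil\eta^{-3}\ln(N^3/\delta)\rceil$ features with probability at least $1-\delta$.*

*Proof.* The errors of a newly discovered feature are independent of the past, so it resolves any fixed triple with probability at least $\eta^3$. The probability that $k$ features are discovered and some triple is still unresolved is therefore at most $N^3(1-\eta^3)^k$. ∎

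## 4 Hierarchical Feature Models

In a *proper binary feature tree* $T$, every internal node has two children and the leaves are the examples. The features are the internal nodes other than the root, so $M=N-2$. A feature is present exactly on the leaves below it, which form its *cluster*. The *generalist* crowd of [13] returns the distinguishing feature nearest the root. Define

$$\Phi(n)=\begin{cases}1+\min\{1/(\kappa-1),\ \sqrt{\log n}\}&\text{if }\kappa>1,\\[2pt] 1+\sqrt{\log n}+(1-\kappa)\log n&\text{if }\kappa\le1.\end{cases}$$

**Theorem 4.1.** *For all $N\ge3$ and $0<\eta\le1/2$, the optimal worst-case cost of discovering all features of a proper binary feature tree is $\Theta(N\Phi(N))$, with absolute implied constants.*

The theorem follows from Propositions 4.2 and 4.5. Note that $\kappa=6/5$ at $\eta=1/5$ and $\kappa<4/5$ at $\eta=1/4$, so the transition lies between these rates.

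### 4.1 The labels of one example

Let $\tau$ be a rooted tree with at most two children per node. The *trail* of a node $u$ is the path from the root to $u$, including $u$ and excluding the root. Under $\mathbb P_u$, each non-root node $v$ carries an independent bit $Y_v$, which is $1$ with probability $1-\eta$ on the trail and $\eta$ elsewhere. Under $\mathbb P_0$, every bit is $1$ with probability $\eta$. Set

$$\lambda=\frac{1-\eta}{\eta},\qquad \xi_v=\lambda^{2Y_v-1},\qquad L(u)=\prod_{v\text{ on the trail of }u}\xi_v .$$

Then $L(u)$ is the density of $\mathbb P_u$ with respect to $\mathbb P_0$. Writing $\mathbb E_{\rm on}$ for the expectation over a bit on the trail, we have

$$\mathbb E_0\,\xi=1,\qquad \mathbb E_{\rm on}\log\xi=\kappa,\qquad \mathbb E_0\,\xi^{1/2}=\mathbb E_{\rm on}\,\xi^{-1/2}=\rho:=2\sqrt{\eta(1-\eta)}.\tag{1}$$

For $\eta\ge1/5$ we have $|\log\xi|\le2$ and $\rho\ge4/5$.

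Let $U$ be a uniformly random node and draw $Y$ from $\mathbb P_U$. The uncertainty left by the labels is the conditional entropy

$$H(\tau):=H(U\mid Y)=\frac1{|\tau|}\sum_{u}\mathbb E_u\log\frac{\sum_vL(v)}{L(u)}.\tag{2}$$

Every term in this average is nonnegative.

### 4.2 An optimal algorithm

For an ordering $x_1,\dots,x_N$, let $T_i$ be the proper binary tree that $T$ induces on the first $i$ examples. A *witness* for a non-root internal node $v$ of $T_i$ is a discovered feature $f_v$ whose restriction to these examples is the cluster of $v$.

One query produces a witness. Take a leaf under each child of $v$ and a leaf under the sibling of $v$. The only cluster of $T_i$ containing exactly two of them is that of $v$, so every valid answer is a witness.

> **Algorithm 1: Weighted Insertion**
>
> **Input:** Examples $X$ and the parameter $\lambda=\min\{4,(1-\eta)/\eta\}$.
>
> **Output:** All features and their true values on all examples.
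>
> 1. Order the examples uniformly at random and form $T_2$.
> 2. For $i=2,\dots,N-1$, with $x=x_{i+1}$:
>    - (a) Give each node $v$ of $T_i$ the weight $w(v)=\prod_u\lambda^{2Y(x,f_u)-1}$, where $u$ ranges over the internal nodes on the trail of $v$.
>    - (b) Use Lemma 4.3 to find the node $v^*$ that is the sibling of $x$ in $T_{i+1}$.
>    - (c) Form $T_{i+1}$ by giving $v^*$ and $x$ a new parent $p$. Obtain a fresh witness for each of $v^*$ and $p$ that is internal and not the root.
> 3. Output the witnesses of $T_N$ with their clusters.

**Proposition 4.2 (Weighted Insertion, Upper Bound).** *For every proper binary feature tree and every crowd, Algorithm 1 is always correct and has cost $O(N\Phi(N))$.*

We need two lemmas. The first is the standard weighted version of binary search in a tree.

**Lemma 4.3.** *For any positive weights, $v^*$ can be found with at most $2+2\log\big(\sum_vw(v)/w(v^*)\big)$ queries.*

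*Proof.* Add an edge above the root and identify each node with the edge above it. For an internal node $u$, take leaves $a,b$ under its two children. The pair reported by the *pivot query* $Q(a,b,x)$ tells us which of the three branches at $u$ contains the edge $v^*$.

Place the weight of each remaining candidate at the midpoint of its edge. Choose a weighted centroid of the subdivided tree, that is, a point whose removal leaves at most half the weight in each component. It is an internal node or a midpoint. In the first case, pivot at that node. In the second, pivot at each internal endpoint of the edge. These one or two queries either identify $v^*$ or eliminate at least half the weight. The remaining weight is always at least $w(v^*)$, which gives the bound. ∎

**Lemma 4.4.** *Let $1/5\le\eta\le1/2$. Every rooted tree $\tau$ with $n$ nodes and at most two children per node has $H(\tau)=O(\Phi(n))$.*

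Lemma 4.4 is proved in Appendix A.

*Proof of Proposition 4.2.* Let $u\ne v^*$ be a non-root internal node of $T_i$. The restriction of $f_u$ to the first $i+1$ examples is a cluster of $T_{i+1}$. The only two such clusters that coincide after deleting $x$ are those of $v^*$ and $p$. Hence $f_u$ is still a witness for $u$, and $f_u(x)=1$ exactly when $u$ is on the trail of $x$ in $T_{i+1}$. By induction the algorithm ends with a witness for every feature of $T_N=T$, so its output is correct.

For the cost, first suppose $\eta\ge1/5$, and condition on the ordering. No label of $x$ is read before $x$ is inserted. The current witnesses are therefore independent of the errors on $x$, and they are distinct features. Put $Y_u=Y(x,f_u)$ for the nodes $u$ just considered. For the analysis, draw independent bits at the remaining non-root nodes of $T_{i+1}$, which are among the leaves, $v^*$ and $p$, so that $Y$ has law $\mathbb P_x$.

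For each node $v$ of $T_i$, the products $w(v)$ and $L(v)$ differ in at most four factors: $\xi_p$, $\xi_{v^*}$, the factor at $v$ if it is a leaf, and the factor from $f_{v^*}$. Similarly, $w(v^*)$ and $L(x)$ differ in at most three factors. Since $\lambda\le4$,

$$\log\frac{\sum_vw(v)}{w(v^*)}\le14+\log R,\qquad\text{where } R=\sum_{v\in T_{i+1}}\frac{L(v)}{L(x)}.$$

Including step (c), the insertion takes at most $32+2\log R$ queries.

Given the set $\{x_1,\dots,x_{i+1}\}$, the example $x$ is a uniformly random leaf of $T_{i+1}$. More than half of the nodes are leaves, so (2) gives $\mathbb E\log R\le2H(T_{i+1})$ under this conditioning. Summing over $i$ and applying Lemma 4.4 proves the bound.

If $\eta<1/5$, define $L$ and $R$ using $\lambda=4$. Correcting a wrong bit never increases a ratio $L(v)/L(x)$. Coupling the errors as a subset of errors at rate $1/5$ therefore shows that the bound for $\eta=1/5$, which is $O(N)$, still applies. ∎

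### 4.3 A matching lower bound

**Proposition 4.5 (Lower Bound).** *For every algorithm there is a proper binary feature tree on $N$ examples on which, against the generalist crowd, its cost is $\Omega(N\Phi(N))$.*

The proof rests on the difficulty of predicting one turn of a trail. Take a complete binary tree with $k$ levels and put an independent copy of $\xi$, drawn under $\mathbb P_0$, at every node including the root. Let $Z_k$ be the average of the products along its $2^{k-1}$ root-to-leaf paths, and let $Z_k'$ be an independent copy.

**Lemma 4.6.** *There are absolute constants $c,c'>0$ such that, for $1/5\le\eta\le1/2$ and $h\ge1$,*

$$\sum_{k=1}^h\mathbb E\min(Z_k,Z_k')\ \ge\ c\,\Phi(2^h)-c'.$$

This lemma is also proved in Appendix A.

*Proof of Proposition 4.5.* At least $N-2$ queries are always needed. This suffices if $\eta<1/5$ or $N<24$, since then $\Phi(N)=O(1)$. Assume otherwise.

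*The random tree.* Let $h=\lfloor\log(N/3)\rfloor$ and $K=2^h$. Start with a complete binary tree of depth $h$, called the *skeleton*. Its leaves are the *cells*, indexed by $\{0,1\}^h$. Designate $K/8$ examples as *movable* and fix an order on them. Distribute the other examples, the *anchors*, so that each cell receives at least two, and arrange the anchors of each cell in a fixed proper binary tree.

Each movable example chooses a cell independently and uniformly. Taking them in order, join each one to the current subtree of its cell under a new parent. The final root of this subtree is the skeleton leaf.

Fix a movable example $x$. Let $C=C_1\cdots C_h$ be its cell, $p$ its parent and $g$ its sibling. The node $g$ is a feature because it contains at least two anchors. Let $q_x$ be the number of queries containing $x$.

Let $T^-$ be the tree induced on $X\setminus\{x\}$. For each cell $c$, let $v_c$ be the node of $T^-$ above which $x$ would be attached if $C=c$. Restriction to $X\setminus\{x\}$ identifies the features of $T$ other than $g$ with those of $T^-$, and it sends $p$ to $v_C$. Under this identification, $x$ has exactly the features on the trail of $v_C$.

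Let $Y$ be the labels of $x$ on the features of $T^-$. Let $\omega$ consist of the other examples' cells, their labels on these features, and the algorithm's coins. Then $C$ is independent of $\omega$, and given both, $Y$ has law $\mathbb P_{v_C}$ on the internal nodes.

*From queries to guesses.* Consider a player who knows $(\omega,Y)$ and wants to guess $C$. After each guess the player learns the length of its common prefix with $C$. The player runs the algorithm. Before each query containing $x$, the player guesses the cells of the other examples in that query, and stops if a guess is right. Until then, the player can compute the generalist's answers:

- If the query omits $x$, then whenever $g$ distinguishes it, so does the shallower feature $p$. The answer is therefore the same as in $T^-$.
- If $x$ occurs once, every distinguishing feature is an ancestor of another entry $y$. Since $y$ is outside cell $C$, the common prefix length determines which of its ancestors contain $x$.
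- For $(x,x,y)$, the answer is the child, away from $y$, of the last skeleton node above both $x$ and $y$. For $(x,x,x)$, it is NONE.

None of these answers is $g$, so the player can also supply all labels. The algorithm must eventually discover $g$. Hence the player finds $C$ within $2q_x$ guesses.

*From guesses to predictions.* Fix $j\le h$ and let $s=C_1\cdots C_{j-1}$. The response to any guess not beginning with $s$ is determined by $s$. So the first guess that does begin with $s$ is a function of $(\omega,Y,s)$. Use its $j$th bit to predict $C_j$. If the prediction is wrong, that guess has common prefix length exactly $j-1$ with $C$. Wrong predictions for different $j$ thus come from different guesses, and

$$2\,\mathbb E q_x\ \ge\ \sum_{j=1}^h\Pr[\text{the prediction of }C_j\text{ is wrong}].\tag{3}$$

*The error of a prediction.* Put $k=h-j+1$. Given $\omega$ and $s$, the bit $C_j$ is unbiased, and only the labels strictly below $s$ carry information about it. When $C_j=b$, their density with respect to $\mathbb P_0$ is

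$$V^b=2^{-(k-1)}\sum_{c\text{ beginning with }sb}\frac{L(v_c)}{L(s)} .$$

By the Neyman–Pearson lemma, every prediction errs with conditional probability at least $\frac12\mathbb E_0\min(V^0,V^1)$.

Define $Z^b$ by the same sum with $L(c)$ in place of $L(v_c)$. Under $\mathbb P_0$, the variables $Z^0$ and $Z^1$ are independent copies of $Z_k$. Call a cell *occupied* if it contains a movable example other than $x$. An unoccupied cell has $v_c=c$, so it contributes equally to $V^b$ and $Z^b$.

Now average over $\omega$. Each cell is occupied with probability at most $1/8$, and under $\mathbb P_0$ occupancy is independent of the skeleton bits. Given those bits, Markov's inequality shows that occupied cells contribute more than half of $Z^b$ with probability at most $1/4$. So with probability at least $1/2$, we have $V^b\ge Z^b/2$ for both values of $b$. The $j$th term of (3) is therefore at least $\frac18\mathbb E\min(Z_k,Z_k')$.

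A query contains at most three movable examples, so the cost on the random tree is at least

$$\frac13\cdot\frac K8\cdot\frac1{16}\sum_{k=1}^h\mathbb E\min(Z_k,Z_k').$$

We have $K>N/6$ and $\Phi(K)=\Theta(\Phi(N))$. Lemma 4.6 gives a cost of at least $N(c_1\Phi(N)-c_2)$ for absolute constants $c_1,c_2>0$. Together with the bound $N-2$, this is $\Omega(N\Phi(N))$. Some fixed tree has at least the average cost. ∎

## 5 Independent features

We now take an unlimited supply of independent examples, each with $M$ independent unbiased features. The *homogeneous* crowd of [13] always returns the distinguishing feature of least index. With exact labels, Lemma 5.3 of [13] bounds the cost by $8M/3$. That bound extends as follows.

**Lemma 5.1 (Upper Bound).** *There is an algorithm whose cost against every crowd is at most $\frac83M\,e^{5\eta^2M}$.*

No algorithm can avoid the exponential factor.

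**Lemma 5.2 (Lower Bound).** *Against the homogeneous crowd, every adaptive algorithm has cost at least $\frac18e^{\eta^2(M-1)/3}$.*

Both proofs are in Appendix B. Together they show that polynomially many queries suffice if and only if $\eta=O(\sqrt{(\log M)/M})$.

The contrast with hierarchies has a simple cause. In a tree, three correctly located examples isolate a feature. With independent features, isolating the least salient one requires control of $M-1$ separate coordinates, and noise leaves each of them uncertain.

## 6 Other types of labels

A label may be a list of votes or a confidence score, and false positives may be rarer than false negatives. Suppose labels take values in a finite set, with law $P_1$ when the feature is present and $P_0$ when it is absent. Assume that these laws are distinct and have full support. Let

$$\kappa=\sum_yP_1(y)\log\frac{P_1(y)}{P_0(y)}.$$

**Proposition 6.1.** *For fixed $P_0$ and $P_1$, the optimal cost for proper binary feature trees is $\Theta(N)$ if $\kappa>1$, $\Theta(N\sqrt{\log N})$ if $\kappa=1$, and $\Theta(N\log N)$ if $\kappa<1$.*

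*Proof.* Replace $\lambda^{2Y-1}$ by $\xi=P_1(Y)/P_0(Y)$ throughout. The identities (1) hold with $\rho=\sum_y\sqrt{P_0(y)P_1(y)}<1$, and $\log\xi$ is bounded and nonconstant. The arguments of Section 4 and Appendix A then apply with constants depending on $P_0$ and $P_1$, subject to two numerical conditions.

First, Lemma A.2 needs $\delta\le1/4$ and $\kappa\ge1+4\delta$. We take $\delta=\min\{\kappa-1,1\}/4$. Second, inequality (6) needs $\rho>1/\sqrt2$ to give a positive constant. That inequality is required only when $\kappa\le1$, and in this case the strict form of Jensen's inequality gives $\rho=\mathbb E_{\rm on}\,\xi^{-1/2}>2^{-\kappa/2}\ge1/\sqrt2$. ∎

For example, keeping $r$ independent votes per label multiplies $\kappa$ by $r$. So for a single-vote divergence $\kappa$, linear cost is possible precisely when $r>1/\kappa$. By comparison, making all labels correct with high probability by majority vote takes $\Theta(\log N)$ votes each. With five independent labelers, recording only the majority tolerates individual error rates up to about $0.342$. Keeping all five votes raises this to about $0.370$.

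## 7 Discussion

We have located the limits of both linear guarantees of [13] under label noise. For binary hierarchies, linear cost survives exactly when the label of a present feature supplies more than one bit of evidence on average. For independent features, it survives no constant noise rate.

The analysis assumes that label errors are independent and that the answers to 2/3 queries are correct. Errors tied to an ambiguous feature name or a difficult example would need a different model. We have not determined the leading constants. For trees with up to $D$ children per node, the count of rival positions suggests a threshold at $\kappa=\log D$, but we have proved only the binary case.

## Appendix A: Analysis of hierarchical features

Let $S_0=0$, and let $S_k$ be a random walk whose steps have the on-trail law of $\log\xi$. Thus $\mathbb ES_k=\kappa k$. Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and define

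$$G(m)=\mathbb E\max_{0\le k\le m}(k-S_k).$$

We use the standard bound $h_2(t)\le2\sqrt{t(1-t)}$ on the binary entropy.

**Lemma A.1.** *Let $1/5\le\eta\le1/4$. If $\tau$ has $n\ge2$ nodes and $m=\lceil\log n\rceil$, then $H(\tau)\le G(m)+2\log m+O(1)$.*

*Proof.* Let $D$ be the depth of $U$, so that $H(\tau)=H(D\mid Y)+H(U\mid D,Y)$.

For the first term, let $\hat U$ maximize $L$. By (1),

$$\mathbb P_u[L(v)\ge L(u)]\le\mathbb E_u\sqrt{L(v)/L(u)}=\rho^{\operatorname{dist}(u,v)}.$$

Hence $\Pr[\operatorname{dist}(U,\hat U)\ge d]\le n\rho^d$. Since $\rho\le\sqrt3/2$, the difference $\Delta=D-\operatorname{depth}(\hat U)$ has $\mathbb E|\Delta|=O(m)$. An integer-valued variable $\Delta$ has entropy at most $\log(1+\mathbb E|\Delta|)+O(1)$, by comparison with a two-sided geometric law. Thus $H(D\mid Y)\le H(\Delta)\le\log m+O(1)$.

The second term equals $\mathbb E\log\sum_{v:\operatorname{depth}(v)=D}L(v)/L(U)$. Fix $U=u$ and condition on the bits of its trail. Read upward from $u$, they give the first steps of the walk $S$, which we extend independently. Suppose $v$ has the same depth as $u$ and their lowest common ancestor is $k$ levels up. Then $L(v)/L(u)$ has conditional mean $2^{-S_k}$. There are at most $2^{\min(k,m)}$ such nodes. By Jensen's inequality,

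$$H(U\mid D,Y)\le\mathbb E\log\sum_{k\ge0}2^{\min(k,m)-S_k}\le G(m)+\mathbb E\log(m+J),$$

where $J=\sum_{j\ge0}2^{S_m-S_{m+j}}$. By (1), $\mathbb E\sqrt J\le\sum_j\rho^j=O(1)$. So

$$\mathbb E\log(m+J)\le2\log\big(\sqrt m+\mathbb E\sqrt J\big)=\log m+O(1).\qquad∎$$

The steps of $S$ lie in $[-2,2]$. Doob's $L^2$ inequality, applied to $\kappa k-S_k$, gives

$$G(m)\le(1-\kappa)^+m+4\sqrt m.\tag{4}$$

If $\kappa=1+\varepsilon>1$, Hoeffding's lemma gives $\mathbb Ee^{\theta(1-S_1)}\le e^{-\theta\varepsilon+2\theta^2}$, which is $1$ at $\theta=\varepsilon/2$. So $e^{\varepsilon(k-S_k)/2}$ is a supermartingale, and $\Pr[\sup_k(k-S_k)\ge t]\le e^{-\varepsilon t/2}$. Integrating,

$$G(m)\le2/\varepsilon.\tag{5}$$

Below the threshold, it remains to remove the term $2\log m$.

**Lemma A.2.** *If $\eta\ge1/5$ and $\kappa=1+\varepsilon>1$, then $H(\tau)=O(1/\varepsilon)$ for every $\tau$.*

*Proof.* Suppose $\tau$ has $n\ge6$ nodes. Descend from the root, always into a largest child subtree, until reaching a subtree $B$ with at most $2n/3$ nodes. Then $|B|\ge n/3-1/2\ge n/4$. Both $B$ and $A=\tau\setminus B$ are rooted trees with at most $3n/4$ nodes.

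Let $I$ indicate whether $U\in B$. Given $I$, the node $U$ is uniform in its part, and the bits at the non-root nodes of that part follow the trail model for that part. Discarding the other bits cannot decrease conditional entropy, so

$$H(\tau)\le H(I\mid Y)+\max\{H(A),H(B)\}.$$

Put $\delta=\varepsilon/4\le1/4$, $\ell=\log n$ and $k=\lceil(1-\delta)\ell\rceil\le2\ell$. Let $L_B$ denote likelihoods computed within $B$. Declare that $U\in B$ if some $v\in B$ has $\log L_B(v)\ge(1+\delta)\ell$. This test can fail in three ways.

- If $U\in A$, every $L_B(v)$ has mean $1$. By Markov's inequality and a union bound, the test errs with probability at most $n^{-\delta}$.
- The node $U$ may lie in $B$ at depth less than $k$ below the root of $B$. There are fewer than $2^k$ such nodes, so this has probability at most $2n^{-\delta}$.
- Otherwise the trail passes through a node $v$ at depth $k$ in $B$. Then $\log L_B(v)$ has the law of $S_k$, whose mean is at least $(1+4\delta)(1-\delta)\ell\ge(1+2\delta)\ell$. By Hoeffding's inequality, the test errs with probability at most $e^{-\delta^2\ell^2/(8k)}\le n^{-\delta^2/16}$.

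The total error is at most $4n^{-\delta^2/16}$. With $\gamma=\delta^2/32$, Fano's inequality gives $H(I\mid Y)\le4n^{-\gamma}$.

Repeat the splitting until the part has at most $n_0=2^{\lceil\gamma^{-2}\rceil}$ nodes. Sizes fall by a factor of at least $4/3$ each time, so the accumulated terms sum to at most

$$\frac{4n_0^{-\gamma}}{1-(3/4)^\gamma}\le\frac{16\cdot2^{-1/\gamma}}{\gamma}\le16.$$

By Lemma A.1 and (5), the last part contributes at most $2/\varepsilon+2\log\lceil\gamma^{-2}\rceil+O(1)=O(1/\varepsilon)$. ∎

*Proof of Lemma 4.4.* If $\eta>1/4$, then $H(\tau)\le\log n\le5(1-\kappa)\log n$. If $1/5\le\eta\le1/4$, Lemma A.1 and (4) give $H(\tau)=O\big(1+\sqrt{\log n}+(1-\kappa)^+\log n\big)$. When $\kappa>1$, Lemma A.2 supplies the other term in the minimum defining $\Phi$. ∎

*Proof of Lemma 4.6.* Let $a_k=\mathbb E\sqrt{Z_k}$. We bound the prediction error from below, and the entropy from above, in terms of $a_k^2$.

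*Prediction error.* Adding a level at the bottom of the tree makes $(Z_k)$ a martingale, so $a_{k+1}\le a_k$ by Jensen's inequality. Decomposing at the top shows that $Z_{k+1}$ has the law of $\xi(Z_k+Z_k')/2$, with $\xi$ independent. As in [5], we compare the two descriptions:

$$a_k\ge a_{k+1}\ge\frac{\rho}{\sqrt2}\,\mathbb E\max\big(\sqrt{Z_k},\sqrt{Z_k'}\big)=\frac\rho{\sqrt2}\Big(2a_k-\mathbb E\min\big(\sqrt{Z_k},\sqrt{Z_k'}\big)\Big).$$

Rearranging and applying the Cauchy–Schwarz inequality, we obtain for $\rho\ge4/5$

$$\mathbb E\min(Z_k,Z_k')\ \ge\ \big(2-\sqrt2/\rho\big)^2a_k^2\ \ge\ a_k^2/25.\tag{6}$$

*Entropy.* Now let $U$ be a uniformly random *leaf* of the complete binary tree of depth $k$, and draw $Y$ from $\mathbb P_U$. Reveal the turns of its trail from the top. When $i$ turns remain, the two choices for the next turn give the bits below the current node densities $Z_i$ and $Z_i'$ with respect to $\mathbb P_0$. The conditional entropy of that turn is

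$$\mathbb E_0\left[\frac{Z_i+Z_i'}2\,h_2\!\left(\frac{Z_i}{Z_i+Z_i'}\right)\right]\le\mathbb E_0\sqrt{Z_iZ_i'}=a_i^2.$$

By the chain rule, $H(U\mid Y)\le\sum_{i\le k}a_i^2$.

For a lower bound, let $W=2^{-k}\sum_{\text{leaves }v}L(v)$, which is the density of $Y$ with respect to $\mathbb P_0$. Write $S_k=\log L(U)$. The negative logarithm of the posterior probability of $U$ is $k-S_k+\log W$. It is nonnegative, so it is at least $(k-S_k)^+-(\log W)^-$. Moreover,

$$\mathbb E(\log W)^-=\mathbb E_0\big[W\log(1/W)\,\mathbf 1_{W<1}\big]\le1.$$

Combining the two entropy bounds with (6) gives

$$25\sum_{i=1}^h\mathbb E\min(Z_i,Z_i')\ \ge\ \max_{0\le k\le h}\mathbb E(k-S_k)^+-1.\tag{7}$$

*The three regimes.* If $\eta>1/4$, then $\mathbb E(h-S_h)^+\ge(1-\kappa)h\ge h/5$, which suffices.

Let $1/5\le\eta\le1/4$. The centered walk $B_k=\kappa k-S_k$ has bounded steps of variance $\rho^2\log^2\lambda>1$. So $\mathbb EB_k^2\ge k$ and $\mathbb EB_k^4=O(k^2)$. For $k\ge1$, Hölder's inequality gives

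$$\mathbb EB_k^+=\tfrac12\mathbb E|B_k|\ge\frac{(\mathbb EB_k^2)^{3/2}}{2(\mathbb EB_k^4)^{1/2}}\ge c_0\sqrt k$$

with an absolute constant $c_0>0$.

If $\kappa\le1$, then $\mathbb E(h-S_h)^+\ge\max\{(1-\kappa)h,\ c_0\sqrt h\}$. If $\kappa=1+\varepsilon>1$, take $k=\min\{h,\lfloor c_0^2/(4\varepsilon^2)\rfloor\}$. Then

$$\mathbb E(k-S_k)^+\ge c_0\sqrt k-\varepsilon k\ge\frac{c_0}2\sqrt k\ge\frac{c_0}2\min\Big\{\sqrt h,\ \frac{c_0}{2\varepsilon}-1\Big\}.$$

In each case (7) gives the lemma. ∎

## Appendix B: Analysis of independent features

*Proof of Lemma 5.1.* For each query, inspect fresh examples until three are found whose labels are $0$ on every discovered feature, and query those three. Given these labels, each discovered feature is present on each of the three independently with probability $\eta$. It therefore distinguishes the triple with probability $t=3\eta^2(1-\eta)\le3/8$. No discovered feature does so with probability at least $(1-t)^M\ge e^{-8tM/5}\ge e^{-5\eta^2M}$.

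Independently, a fixed undiscovered feature distinguishes the triple with probability $3/8$. When both events occur, the answer must be new. Each new feature thus takes at most $\frac83e^{5\eta^2M}$ queries in expectation. ∎

*Proof of Lemma 5.2.* We strengthen the algorithm by giving it all noisy labels in advance, and by revealing the true feature vector of each example when it first enters a query. The homogeneous crowd's answers are determined by these vectors.

Consider the first $q$ queries. Let $u_1,\dots,u_{3q}$ be the revealed vectors in order, padded with fresh examples if necessary. Given the labels and $u_1,\dots,u_{t-1}$, the coordinates of $u_t$ are independent, and each takes either value with probability at least $\eta$.

The last feature is returned only on a triple that none of the first $M-1$ features distinguishes. Call such a triple *clean*. Fix indices $r\le s<t$, and let $|u_r|$ count the ones among the first $M-1$ coordinates of $u_r$. At each of these ones, whatever the value of $u_s$, one of the two values of $u_t$ makes the coordinate distinguishing. Hence

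$$\Pr[(u_r,u_s,u_t)\text{ is clean}]\le\mathbb E(1-\eta)^{|u_r|}\le(1-\eta^2)^{M-1}.$$

For $r<s=t$, the same argument applies to the zeros of $u_r$. For $r=s=t$, the answer is NONE.

By a union bound, the last feature is found within $q$ queries with probability at most $27q^3e^{-\eta^2(M-1)}$. This is less than $1/2$ whenever $q\le\frac14e^{\eta^2(M-1)/3}$, which gives the stated bound on the expectation. ∎
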